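# A Strengthened Maximum Principle for Singular Volterra Integral Equations and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Yong proved a Pontryagin maximum principle for Volterra equations with a singularity $(t-s)^{\beta-1}$, $0<\beta<1$. We strengthen its conclusion, still using one derivative in the state and no convexity. For data continuous in the control, an optimal control maximizes the Hamiltonian of every relaxed control that has the same state and cost. If the regular factor of the generator is $\beta$-Hölder in $t$, a pointwise sector inequality holds as well. Our main result is a converse. It assumes a compact control set, continuous state derivatives, a Hölder exponent above $\beta$, suitable integrability and local bounds, and a nondegeneracy condition on the diagonal. The two conditions then hold if and only if the pair is globally optimal for some problem with the same values and first state derivatives along its trajectory. The running costs admitted have integrable Lipschitz bounds. The nondegeneracy condition is automatic for fractional differential equations and cannot be omitted in general.

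## 1. Introduction

Let the state $y(\cdot)$, with values in $\mathbb R^n$, be governed by
$$y(t)=\eta(t)+\int_0^tf(t,s,y(s),u(s))\,ds,\qquad t\in[0,T],\tag{1.1}$$
where the control $u(\cdot)$ ranges in a separable metric space $U$ and the generator $f$ may grow like $(t-s)^{\beta-1}$ near $s=t$. Given instants $0<t_1<\dots<t_d\le T$, the quantity to be minimized is
$$J(u(\cdot))=\int_0^Tg(s,y(s),u(s))\,ds+\sum_{j=1}^dh^j(y(t_j)).\tag{1.2}$$
Fractional differential equations of Riemann–Liouville and Caputo type can be written in the form (1.1).

The maximum principle for this problem is due to Lin–Yong [11]. It was extended to state constraints by Moon [12], to delays by Gasimov–Asadzade–Mahmudov [6], and to stochastic equations by Hamaguchi [10]. When the principle degenerates, second-order conditions are available: see Yusubov–Mahmudov [17, 18] for Caputo systems, and Gasimov–Mahmudov [7] for (1.1) with twice differentiable data.

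For ordinary differential equations, two refinements are known whose statements contain only first derivatives. One applies the maximum principle to all relaxed controls generating the optimal trajectory; see Warga [15] and Avakov–Magaril-Il'yaev [3]. The other is Goh's condition [9], proved for Lipschitz control-affine systems by Angrisani–Rampazzo [2].

We ask how much can be deduced from the information that the principle of [11] uses. Call the following the *first-order data* along a pair $(y^*,u^*)$:

- the values of $f,f_y,g,g_y$ at $y=y^*(s)$, for all $t,s,u$;
- the values of $h^j,h^j_y$ at $y^*(t_j)$.

Theorem 4.1 gives two necessary conditions on these data. The first is a family of maximum conditions, one of which is that of [11]. The second, valid under Hölder continuity in $t$, confines the numerical range of a matrix to a sector of half-angle $(1-\beta)\pi/2$.

Theorem 4.2 shows that this list is complete under the compactness, regularity and nondegeneracy hypotheses (H4)–(H5). A pair satisfying both conditions becomes globally optimal after a change of the cost that preserves the first-order data. In that setting, every necessary condition that depends only on these data, and is valid for all problems satisfying our standing hypotheses (H1)–(H2), follows from Theorem 4.1. We know of no such converse in the literature on singular Volterra or fractional equations.

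Besides relaxation, we borrow the dimension count used in proofs of Goh's condition [1, Chapter 20], and the description of oscillation and concentration by limit measures [5, 14]. The main difficulty in the converse is that a running cost controls only an integral norm of the state increment, so normalized increments may concentrate. Lemma 2.3 deals with this.

Section 2 contains the analytic tools, and Section 3 treats the state and adjoint equations. The two theorems and some examples are in Section 4. Section 5 discusses their scope.

## 2. Preliminary

Fix $\beta\in(0,1)$ and $q\in(1/\beta,\infty)$. Put $\theta=\pi\beta/2$ and $\mathcal C=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. The letter $K$ denotes constants that may vary, and a dot denotes the bilinear product, also on $\mathbb C^n$. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^n$. The Hardy–Littlewood maximal operator, which is bounded on $L^q$, is denoted by $\mathsf M$. A measure in place of the control variable means integration: $a(m)=\int_Ua\,dm$.

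Let $\kappa(r)=r^{\beta-1}/\Gamma(\beta)$ for $r>0$ and $\kappa(r)=0$ otherwise. Define
$$Iv(t)=\int_0^t\kappa(t-s)v(s)\,ds,\qquad I^*v(s)=\int_s^T\kappa(t-s)v(t)\,dt,$$
$$Dv(t)=c_\beta\int_0^\infty\frac{v(t)-v(t-r)}{r^{1+\beta}}\,dr,\qquad D^*v(t)=c_\beta\int_0^\infty\frac{v(t)-v(t+r)}{r^{1+\beta}}\,dr,$$
where $c_\beta=\beta/\Gamma(1-\beta)$.

We recall some standard facts [13]. The operator $I$ is injective on $L^1$ and bounded from $L^\infty$ to $C^\beta$. Both $I$ and $I^*$ map bounded subsets of $L^q$ to bounded equicontinuous families. If $\chi$ is Lipschitz and vanishes on $[T,\infty)$, then $\chi=I^*D^*\chi$, so
$$\int_0^Tb\chi\,dt=\int_0^T(Ib)\,D^*\chi\,dt,\qquad b\in L^1.\tag{2.1}$$
If $v$ vanishes on $(-\infty,0]$ and is $\alpha$-Hölder with $\alpha>\beta$, then
$$v=I(Dv),\qquad|Dv(t)|\le K[v]_{C^\alpha[0,t]}^{\beta/\alpha}\,\|v\|_{C[0,t]}^{1-\beta/\alpha}.\tag{2.2}$$
Finally, for $\chi\in C_c^\infty(0,\infty)$, uniformly on bounded intervals,
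$$\lambda^\beta e^{-i\lambda t}I(\chi e^{i\lambda\cdot})(t)\to e^{-i\theta}\chi(t)\qquad(\lambda\to\infty).\tag{2.3}$$
Indeed, the left side equals $\int_0^tE(\lambda r)\chi'(t-r)\,dr$, where $E(r)=\int_0^r\kappa(\tau)e^{-i\tau}d\tau$ is bounded and tends to $e^{-i\theta}$.

The first lemma is a form of the Gronwall inequality in [11].

**Lemma 2.1.** *Let $1\le L\in L^q$, regarded also as a multiplication operator. For measurable $v\ge0$,*
$$\sum_{i\ge1}(IL)^iv\le K\,I(Lv),\qquad\sum_{i\ge1}(LI^*)^iv\le KL\,I^*v,\qquad I(L\,Iv)\le K\,Iv.$$
*If $x\ge0$, $Lx\in L^1$ and $x\le v+I(Lx)$ a.e., then $x\le v+K\,I(Lv)$ wherever the former inequality holds.*

*Proof.* Let $\kappa_1(t,s)=\kappa(t-s)$ and $\kappa_{i+1}(t,s)=\int_s^t\kappa(t-r)L(r)\kappa_i(r,s)\,dr$. Put $\gamma=\beta-1/q$ and $q'=q/(q-1)$. Hölder's inequality gives inductively
$$\kappa_i(t,s)\le d_i\,\kappa(t-s)(t-s)^{(i-1)\gamma},\qquad d_{i+1}=Kd_i\,\mathrm B(\gamma q',i\gamma q')^{1/q'},$$
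where $\mathrm B$ is the Beta function. Since $d_{i+1}/d_i\to0$, we have $\sum_i\kappa_i(t,s)\le K\kappa(t-s)$. This proves the three estimates. Iteration gives the last assertion a.e., and one more substitution gives it at the stated points. ∎

**Lemma 2.2.** *Let $0<\alpha\le1$ and $|G(t,s)-G(t',s)|\le c(s)|t-t'|^\alpha$ for $t,t'\in[s,T]$, with $c\in L^q$. Then*
$$v_G(t)=\int_0^t\kappa(t-s)[G(t,s)-G(s,s)]\,ds$$
*satisfies $|v_G(t)-v_G(t')|\le[Ic(t)+Ic(t')]\,|t-t'|^\alpha$.*

*Proof.* Let $t'=t+r$ with $r>0$. For $\tau>0$,
$$[\kappa(\tau)-\kappa(\tau+r)]\tau^\alpha\le\kappa(\tau)\frac{\tau^\alpha r}{\tau+r}\le\kappa(\tau)r^\alpha.$$
Hence the two integrands differ by at most $c(s)[\kappa(t-s)+\kappa(t'-s)]r^\alpha$ for $s<t$. The same bound is immediate for $t\le s<t'$. ∎

Next we construct weights above $|Ib|$ against which $b$ has almost zero mean.

**Lemma 2.3.** *Let $Z\subset(0,T)$ be a nondegenerate compact interval, $b\in L^q(0,T;\mathbb R^n)$ and $x=Ib$. Assume $\|x\|_\infty\le1$ and $[x]_{C^\beta(Z)}\le K_0$. There are functions $W^R$ on $Z$, nondecreasing in $R\ge2$, such that $|x|\le W^R\le\|x\|_\infty$ and*
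$$\int_ZvW^R\le KR\int_Z|x|\,\mathsf Mv\qquad(v\ge0),\tag{2.4}$$
$$\Big|\int_Z\omega W^Rb\Big|\le\big(KR^{-\beta}\log R+K_\omega\|x\|_\infty\big)\|x\|_1\tag{2.5}$$
*for all $\omega\in C_c^\infty(\operatorname{int}Z)$ with $|\omega|\le1$. Here $K$ depends only on $Z,K_0,\beta$, and $K_\omega$ only on $\omega,Z,\beta$.*

*Proof.* For $0<\tau<\max_Z|x|$ let $E_\tau=\{t\in Z:|x(t)|>\tau\}$, $h=\tau^{1/\beta}$, and
$$\chi_\tau(t)=\Big(1-\frac{\operatorname{dist}(t,E_\tau)}{Rh}\Big)^+,\qquad W^R=\int_0^{\max_Z|x|}\chi_\tau\,d\tau.$$
The monotonicity and the pointwise bounds are clear.

Choose $c\in(0,1)$ with $K_0c^\beta\le1/2$ and $c\le|Z|/2$. If $t\in E_\tau$, then $Z\cap[t-ch,t+ch]\subset E_{\tau/2}$. Thus $\chi_\tau(t)>0$ implies $|E_{\tau/2}\cap[t-2Rh,t+2Rh]|\ge ch$. By Fubini's theorem,
$$\int_{\{\chi_\tau>0\}}v\le\frac{4R}{c}\int_{E_{\tau/2}}\mathsf Mv.\tag{2.6}$$
Integration in $\tau$ proves (2.4).

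For $t\in Z$ put $\Delta_\tau(t)=\int_Z|\chi_\tau(t)-\chi_\tau(r)|\,|t-r|^{-1-\beta}dr$. We claim that
$$\Delta_\tau\le\frac{KR^{-\beta}}{\tau},\qquad\int_Z\Delta_\tau\le\frac{KR^{1-\beta}}{\tau}|E_{\tau/2}|,\qquad|x|\Delta_\tau\le K.\tag{2.7}$$
The first bound holds because $0\le\chi_\tau\le1$ and $\chi_\tau$ is $(Rh)^{-1}$-Lipschitz. By symmetry, $\int_Z\Delta_\tau\le2\int_{Z\cap\{\chi_\tau>0\}}\Delta_\tau$, so the second follows from the first and (2.6) with $v=1$. The third follows from the first if $|x(t)|\le2\tau$. Otherwise $\chi_\tau=1$ at all points of $Z$ within distance $c|x(t)|^{1/\beta}$ of $t$, which gives $\Delta_\tau(t)\le K/|x(t)|$.

Use the first and third bounds where $\tau<R|x(t)|$, and the second elsewhere:
$$\iint|x|\Delta_\tau\,dt\,d\tau\le K\int_Z\int_0^{R|x|}\min\Big\{1,\frac{R^{-\beta}|x|}{\tau}\Big\}d\tau\,dt+KR^{-\beta}\int|E_{\tau/2}|\,d\tau\le KR^{-\beta}(\log R)\|x\|_1.$$
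Finally, $|D^*(\omega\chi_\tau)|\le c_\beta\mathbf 1_Z\Delta_\tau+K_\omega$. Apply (2.1) to $\omega\chi_\tau$ and integrate in $\tau$ to obtain (2.5). ∎

Let $\mathcal F$ be the set of positively homogeneous $1$-Lipschitz functions $\Phi:\mathbb R^n\to\mathbb R$.

**Lemma 2.4.** *Let $0\le\omega\in C_c^\infty(0,T)$, let $b\in L^q(0,T;\mathbb R^n)$ be bounded on $\operatorname{supp}\omega$, and put $x=Ib$. Let $\zeta\in\mathbb C^n$, $\xi\in\mathbb R^n$, $A\in\mathbb R^{n\times n}$ and $\Phi\in\mathcal F$. Up to errors of modulus at most $K\|x\|_\infty\|x\|_1$, with $K$ independent of $b$,*
$$\int\omega^2(\bar\zeta\cdot b)(\zeta\cdot x)\in\mathcal C,\qquad2\cos\theta\int\omega^2(\xi\cdot b)\Phi(Ax)\le\int\omega^2\big[(\xi\cdot b)(\xi\cdot x)+Ab\cdot Ax\big].$$

*Proof.* On $\mathbb R$ define $w=\omega x$ and $z=\omega b+e$, where $e(t)=0$ for $t\le0$ and
$$e(t)=c_\beta\int_0^{t\wedge T}\frac{\omega(t)-\omega(s)}{(t-s)^{1+\beta}}\,x(s)\,ds\qquad(t>0).$$
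The function $e$ is bounded and $\|e\|_{L^1(\mathbb R)}\le K\|x\|_1$. So we may replace $\omega b$ by $z$ in the assertions.

Apply (2.1) to $\omega e^{-i\lambda\cdot}$ and use $D^*e^{-i\lambda\cdot}=(i\lambda)^\beta e^{-i\lambda\cdot}$. This gives $\hat z=(i\lambda)^\beta\hat w$. Since $(i\lambda)^\beta=|\lambda|^\beta e^{\pm i\theta}$, Plancherel's theorem proves the first assertion.

Write
$$\langle w\rangle^2=\frac1{2\pi}\int|\lambda|^\beta|\hat w|^2d\lambda=\mathrm{const}\iint\frac{|w(t)-w(r)|^2}{|t-r|^{1+\beta}}\,dt\,dr.$$
Then $\int(\xi\cdot z)(\xi\cdot w)=\cos\theta\,\langle\xi\cdot w\rangle^2$ and $\int Az\cdot Aw=\cos\theta\,\langle Aw\rangle^2$. Moreover,
$$\int(\xi\cdot z)\Phi(Aw)\le\langle\xi\cdot w\rangle\langle\Phi(Aw)\rangle\le\langle\xi\cdot w\rangle\langle Aw\rangle.$$
As $\Phi(Aw)=\omega\Phi(Ax)$, the second assertion follows. ∎

Let $a,b:U\to\mathbb R^n$ be bounded Borel maps and $m$ a probability measure on $U$. For scalar or vector $X$, write $\operatorname{Cov}_m(a,X)=\int(a-a(m))X^\top dm$. We call $(a,b,m)$ **sectorial** if
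$$\operatorname{Re}\Big[e^{i\theta}\,\overline{\operatorname{Cov}_m(b,\vartheta)}\cdot\operatorname{Cov}_m(a,\vartheta)\Big]\le0\quad\text{for all bounded Borel }\vartheta:U\to\mathbb C.\tag{2.8}$$
This is a matrix inequality. Put $X=(b,a):U\to\mathbb R^{2n}$. Projecting $\vartheta$ in $L^2(m)$ onto the span of the centered components of $X$ shows that (2.8) is equivalent to
$$\operatorname{Re}\big(e^{i\theta}\bar\zeta\cdot\Xi\zeta\big)\le0\quad(\zeta\in\mathbb C^{2n}),\qquad\Xi=\operatorname{Cov}_m(b,X)^\top\operatorname{Cov}_m(a,X).\tag{2.9}$$
Since $\Xi$ is real, (2.9) says that the numerical range of $-\Xi$ lies in the sector $|\arg z|\le(1-\beta)\pi/2$.

**Lemma 2.5.** *Let $U$ be compact and $a,b\in C(U;\mathbb R^n)$. Suppose that the set $\mathcal K$ of probability measures $m$ with $b(m)=0$ is nonempty, and that $(a,b,m)$ is sectorial for every $m\in\mathcal K$. Let $\rho$ be a finite positive measure on $U\times\mathbb S$, and put $Q=\int b(u)e^\top\rho(du,de)$. Assume:*

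*(A) there are finite measures $\mathfrak m^1\le\mathfrak m^2\le\cdots$ on $U$, each above the $U$-marginal of $\rho$, with $b(\mathfrak m^l)\to0$;*

*(B) $\bar\zeta\cdot Q\zeta\in\mathcal C$ for all $\zeta\in\mathbb C^n$;*

*(C) $2\cos\theta\int(\xi\cdot b(u))\Phi(Ae)\,d\rho\le\xi\cdot Q\xi+\operatorname{tr}(AQA^\top)$ for all real $\xi,A$ and all $\Phi\in\mathcal F$.*

*Then*
$$\int a(u)\cdot e\,d\rho\le\int\max_{m\in\mathcal K}\,[a(m)\cdot e]\,d\rho.$$

*Proof.* We may assume $\rho\ne0$. Let $Y$ be the closure of the union of the supports of the $\mathfrak m^l$. If $\xi\cdot b\ge0$ on $Y$, then $\xi\cdot b(\mathfrak m^l)$ is nonnegative, nondecreasing and tends to zero. Hence $\xi\cdot b=0$ on $Y$. By proper separation, $0$ lies in the relative interior of $\operatorname{conv}b(Y)$.

Let $\bar\rho$ be the normalized $U$-marginal of $\rho$. For small $\varepsilon>0$ there is a probability measure $m'$ with $b(m')=-\varepsilon b(\bar\rho)$. Then $m=(\varepsilon\bar\rho+m')/(1+\varepsilon)$ belongs to $\mathcal K$, and $\bar\rho\ll m$.

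Put $\Sigma=\int bb^\top dm$ and $C=\int ab^\top dm$. Let $P$ be the orthogonal projection onto the range of $\Sigma$, and $\Sigma^+$ the pseudoinverse. Then $b=Pb$ $m$-a.e., $CP=C$, and
$$a=a(m)+C\Sigma^+b+r,\qquad r(m)=0,\qquad\int rb^\top dm=0.\tag{2.10}$$
For $\vartheta=b\cdot\zeta+r\cdot\zeta'$, the two covariances in (2.8) are $\Sigma\zeta$ and $C\zeta+(\int rr^\top dm)\zeta'$. Since $\zeta,\zeta'$ are arbitrary,
$$Pr=0\quad m\text{-a.e.},\qquad\operatorname{Re}\big(e^{i\theta}\bar\zeta\cdot\Sigma C\zeta\big)\le0.\tag{2.11}$$

Let $Q'$ and $Q''$ be the symmetric and skew parts of $Q$. By (B), the Hermitian matrix $N=Q'/\cos\theta-iQ''/\sin\theta$ is positive semidefinite, and $Q=\operatorname{Re}(e^{i\theta}N)$. (This representation is familiar in the stability theory of fractional systems; see, e.g., [16].) For real $\xi\in\ker\Sigma$ we have $\xi^\top Q=0$, so $\xi\cdot N\xi=0$ and $N\xi=0$. Thus $N=\sum_l(\Sigma\zeta_l)(\Sigma\bar\zeta_l)^\top$ for some $\zeta_l\in\mathbb C^n$, and
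$$\int e\cdot C\Sigma^+b\,d\rho=\operatorname{tr}(C\Sigma^+Q)=\sum_l\operatorname{Re}\big(e^{i\theta}\bar\zeta_l\cdot\Sigma C\zeta_l\big)\le0.\tag{2.12}$$

Now take $A=\mathrm{Id}-P$, so that $AQ=0$. In (C), the left side is linear in $\xi$ and the right side is quadratic. Therefore $\int b(u)\Phi(Ae)\,d\rho=0$ for all $\Phi\in\mathcal F$.

Disintegrate $|Ae|\rho$ with respect to $v=Ae/|Ae|$, and let $m_v$ be the conditional law of $u$. Lipschitz functions are dense in $C(\mathbb S)$, so $m_v\in\mathcal K$ for almost every $v$. Also $Pr(m_v)=0$ by (2.11). Hence, $\rho$-a.e.,
$$\max_{m''\in\mathcal K}a(m'')\cdot e\ge a(m)\cdot e+r(m_v)\cdot Ae,$$
where the last term is zero if $Ae=0$. The $\rho$-integral of that term is $\int r(u)\cdot Ae\,d\rho=\int r(u)\cdot e\,d\rho$. Together with (2.10) and (2.12), this proves the lemma. ∎

## 3. State Equation

### 3.1. Well-posedness and relaxation

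All data are Borel measurable, and all bounds below are finite and nonnegative.

**(H1)** For $s<t$, the map $f(t,s,y,u)$ is differentiable in $y$ and continuous in $u$. Moreover,
$$|f(t,s,\eta(s),u)|\le\kappa(t-s)\varphi(s),\qquad|f_y(t,s,y,u)|\le\kappa(t-s)L(s),$$
where $1\le L\in L^q$, $\varphi\in L^1$, and $I\varphi(t_j)<\infty$ for each $j$.

**(H2)** The $h^j$ are differentiable, and $g$ is differentiable in $y$ and continuous in $u$. Moreover, $|g(s,\eta(s),u)|\le\varphi_0(s)$ and $|g_y(s,y,u)|\le\ell(s)$, where $\varphi_0$ and $\ell\,(1+I\varphi)$ are integrable.

A *relaxed control* is a measurable family $\mu=(\mu_s)$ of probability measures on $U$. Its state $y^\mu$ and cost $J(\mu)$ are obtained by putting $\mu_s$ in place of $u(s)$. Ordinary controls are identified with families of Dirac measures. We write $\nu^k\to\mu$ if $\int\phi(s,\nu^k_s)\,ds\to\int\phi(s,\mu_s)\,ds$ for every measurable $\phi$ that is continuous in $u$ and dominated by an integrable function of $s$.

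**Proposition 3.1.** *Assume (H1)–(H2). Each relaxed control has a unique state with $L|y^\mu-\eta|\in L^1$. At every point where $I\varphi$ is finite,*
$$|y^\mu-\eta|\le K\,I\varphi,\qquad|y^\nu-y^\mu|\le|w|+K\,I(L|w|),\tag{3.1}$$
*where $w(t)=\int_0^tf(t,s,y^\mu(s),\nu_s-\mu_s)\,ds$. If $\nu^k\to\mu$, the states converge at these points and $J(\nu^k)\to J(\mu)$. The infima of $J$ over ordinary and over relaxed controls coincide.*

*Proof.* The differences of the Picard iterates starting at $\eta$ are bounded by $(IL)^iI\varphi$. Lemma 2.1 gives existence, uniqueness and (3.1).

If $\nu^k\to\mu$, the corresponding $w_k$ tend to zero wherever $I\varphi<\infty$, and $|w_k|\le K\,I\varphi$. Dominated convergence gives the convergence of states and costs.

Send each $u$ to the first nearest point among the first $N$ terms of a dense sequence in $U$. The images of $\mu$ converge to $\mu$ as $N\to\infty$. A relaxed control carried by a fixed finite set is in turn a limit of ordinary controls: divide each interval of a fine partition in proportion to the mean weights. This proves the last assertion. ∎

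### 3.2. The backward equation and an increment formula

Fix an ordinary control $u^*$ with state $y^*$. Gradients are columns, and $c_j=h^j_y(y^*(t_j))$. Define
$$\mathcal M=\{\mu:\ y^\mu=y^*\text{ a.e. and at each }t_j,\quad J(\mu)=J(u^*)\}.$$
For $\mu\in\mathcal M$, the Hamiltonian and the adjoint equation are
$$H^\mu(s,y,u)=\int_s^T\psi^\mu(t)\cdot f(t,s,y,u)\,dt-\sum_{t_j>s}c_j\cdot f(t_j,s,y,u)-g(s,y,u),$$
$$\psi^\mu(s)=H^\mu_y(s,y^*(s),\mu_s).\tag{3.2}$$

Equation (3.2) is a linear backward Volterra equation. Put
$$\Psi_0=1+\ell+L\sum_j|c_j|\kappa(t_j-\cdot),\qquad\Psi=\sum_{i\ge0}(LI^*)^i\Psi_0.$$
By (H1)–(H2) and $I(L\,I\varphi)\le K\,I\varphi$, the function $\Psi_0(1+I\varphi)$ is integrable. By Lemma 2.1 and Fubini's theorem, so is $\Psi(1+I\varphi)$. The Neumann series therefore gives a unique $\psi^\mu\in L^1$ solving (3.2), and
$$|\psi^\mu(s)|\le\Psi(s),\qquad|H^\mu_y(s,y,u)|\le\Psi(s).$$
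Where $\Psi(s)<\infty$, the function $H^\mu$ is differentiable in $y$ and continuous in $u$. We abbreviate
$$a^\mu(s,u)=H^\mu_y(s,y^*(s),u),\qquad\gamma^\mu(s,u)=H^\mu(s,y^*(s),\mu_s)-H^\mu(s,y^*(s),u).$$

**Lemma 3.2.** *Assume (H1)–(H2). Let $\mu\in\mathcal M$, let $\nu$ be a relaxed control, and put $x=y^\nu-y^*$. Then*
$$J(\nu)-J(u^*)=\int_0^T\big[\gamma^\mu(s,\nu_s)-a^\mu(s,\nu_s-\mu_s)\cdot x(s)-r(s)\big]ds+\sum_jr_j,\tag{3.3}$$
*where*
$$r(s)=H^\mu(s,y^\nu(s),\nu_s)-H^\mu(s,y^*(s),\nu_s)-a^\mu(s,\nu_s)\cdot x(s),$$
$$r_j=h^j(y^\nu(t_j))-h^j(y^*(t_j))-c_j\cdot x(t_j).$$

*Proof.* Subtract the state equations for $\nu$ and $\mu$. Since $\Psi\,I\varphi\in L^1$, Fubini's theorem gives
$$\int\psi^\mu\cdot x-\sum_jc_j\cdot x(t_j)=\int\big[(H^\mu+g)(s,y^\nu(s),\nu_s)-(H^\mu+g)(s,y^*(s),\mu_s)\big]ds.$$
Insert (3.2), use $J(\mu)=J(u^*)$, and rearrange. ∎

## 4. Pontryagin's Maximum Principle

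**Problem (P).** Minimize (1.2), subject to (1.1), over all measurable $u:[0,T]\to U$.

### 4.1. The strengthened principle

Put $F(t,s,y,u)=f(t,s,y,u)/\kappa(t-s)$ and
$$B(t,s,u)=F(t,s,y^*(s),u)-F(t,s,y^*(s),u^*(s)).$$
The following hypothesis concerns only the first-order data.

**(H3)** The map $B$ extends to $t=s$. With $b(s,u)=B(s,s,u)$ and some finite measurable $\varphi_1$,
$$|b(s,u)|\le\varphi_1(s),\qquad|B(t,s,u)-B(t',s,u)|\le\varphi_1(s)|t-t'|^\beta.$$

**Theorem 4.1.** *Let (H1)–(H2) hold and let $(y^*,u^*)$ be optimal for Problem (P). For every $\mu\in\mathcal M$,*
$$H^\mu(s,y^*(s),u^*(s))=H^\mu(s,y^*(s),\mu_s)=\max_{u\in U}H^\mu(s,y^*(s),u)\quad\text{for a.e. }s.\tag{M}$$
*If (H3) also holds, then for every $\mu\in\mathcal M$,*
$$\big(a^\mu(s,\cdot),\,b(s,\cdot),\,\mu_s\big)\ \text{is sectorial for a.e. }s.\tag{S}$$

For $\mu=\delta_{u^*}$, (3.2) and (M) are the principle of [11]. In the notation of the arXiv version of that paper, one takes $L=1+\Gamma(\beta)\bar L/w$ and $\varphi=\Gamma(\beta)\bar\varphi/w$. Restricting the controls to an $L^p$ class changes nothing, because the approximating controls in Proposition 3.1 take finitely many values. If $f$ is merely measurable in $u$, Step 1 below still gives the inequality for $\mu=\delta_{u^*}$, with a null set depending on $u$, since it then uses only mixtures of $u^*(\cdot)$ and $u$.

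*Proof.* Fix $\mu\in\mathcal M$. By Proposition 3.1, the left side of (3.3) is nonnegative for every $\nu$.

*Step 1. The maximum condition.* For $u\in U$ and measurable $E\subset[0,T]$, take $\nu=\mu+\varepsilon\mathbf 1_E(\delta_u-\mu)$. By (3.1), $|x|\le K\varepsilon I\varphi$. Since $|r|\le2\Psi|x|$, differentiability and dominated convergence reduce (3.3) to
$$0\le\varepsilon\int_E\gamma^\mu(s,u)\,ds+o(\varepsilon).$$
Letting $u$ run through a countable dense set, we obtain $\gamma^\mu(s,\cdot)\ge0$ for a.e. $s$. Taking $\nu=\delta_{u^*}$ in (3.3) gives $\int\gamma^\mu(s,u^*(s))\,ds=0$. This proves (M). In particular, $\gamma^\mu(s,\cdot)=0$ $\mu_s$-a.e.

*Step 2. A space of test profiles.* Assume (H3) and suppose that (S) fails. Put $X=(b,a^\mu)$, $\Sigma(s)=\operatorname{Cov}_{\mu_s}(b,X)$ and $C(s)=\operatorname{Cov}_{\mu_s}(a^\mu,X)$. By Lusin's theorem, (2.9) fails on a compact set $E$ of positive measure on which $\Sigma,C$ are continuous and $\varphi_1,\Psi$ are bounded.

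Choose a density point $s_0\in E\cap(0,T)$. Put $\Xi=\Sigma(s_0)^\top C(s_0)$, and choose $\zeta$ with $\operatorname{Re}(e^{i\theta}\bar\zeta\cdot\Xi\zeta)>0$. Consider the quadratic form
$$\mathcal Q(\xi)=\int_0^1(I\xi)\cdot\Xi\xi\,d\tau.$$
For real $\chi\in C_c^\infty(0,1)$, (2.3) gives
$$\lambda^\beta\mathcal Q\big(\chi\operatorname{Re}(\zeta e^{i\lambda\cdot})\big)\to\tfrac12\operatorname{Re}\big(e^{i\theta}\bar\zeta\cdot\Xi\zeta\big)\int\chi^2.$$
The convergence is uniform on the unit sphere of any finite-dimensional space of $\chi$'s. Hence $\mathcal Q$ is positive definite on some subspace $\mathcal X\subset C_c^\infty((0,1);\mathbb R^{2n})$ of dimension $4n$. Fix a basis of $\mathcal X$.

*Step 3. The variation.* Let $\epsilon\in(0,1/2)$, let $\delta>0$ be small, and let $N$ be large. The constants below do not depend on these parameters. Divide $[s_0,s_0+\delta]$ into $N$ cells of length $h=\delta/N$. On the cell with left endpoint $s_i$, put
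$$\xi(s)=\xi_i\Big(\frac{s-s_i}{\epsilon h}\Big),$$
where $\xi_i\in\mathcal X$ has coordinates in $[-1,1]$. For a fixed small $\varepsilon_0>0$,
$$\nu_s(du)=\Big(1+\varepsilon_0\mathbf 1_E(s)[X(s,u)-X(s,\mu_s)]\cdot\xi(s)\Big)\mu_s(du)$$
is a probability measure with $\nu_s\le2\mu_s$. Thus $\gamma^\mu(s,\nu_s)=0$, and
$$a_\nu:=a^\mu(\cdot,\nu-\mu)=\varepsilon_0\mathbf 1_EC\xi,\qquad b_\nu:=b(\cdot,\nu-\mu)=\varepsilon_0\mathbf 1_E\Sigma\xi.$$
The function $w$ in (3.1) equals $Ib_\nu+v_G$, where $G(t,s)=B(t,s,\nu_s-\mu_s)$.

We impose three requirements:

- $b_\nu$ has integral zero over each cell;
- $v_G$ vanishes at the right endpoint of each cell;
- $v_G$ vanishes at the points $iT/N$, $1\le i\le N$.

These are $3nN$ homogeneous linear equations in the $4nN$ coordinates. Choose an extreme point of the resulting section of the cube. At least $nN$ of its coordinates equal $\pm1$. Consequently $\sum_i\mathcal Q(\xi_i)\ge c_0N$ for a constant $c_0>0$.

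*Step 4. Estimates.* Any one cell contributes at most $Kh^\beta$ to $|Ib_\nu(t)|$. Suppose that $t$ is at distance at least $lh/2$, $l\ge1$, from the support of $\xi$ in that cell. Then the zero integral improves the bound to $K\epsilon^2h^\beta l^{\beta-2}$, which is summable in $l$. Hence $\|Ib_\nu\|_\infty\le Kh^\beta$.

By Lemma 2.2, $[v_G]_{C^\beta}\le K\delta^\beta$. The prescribed zeros give $|v_G|\le Kh^\beta$ on $[0,T]$ and $|v_G|\le K\delta^\beta h^\beta$ on $[s_0,s_0+\delta]$. By (3.1), $|x|\le Kh^\beta$ a.e. and at each $t_j$, and $x=0$ before $s_0$. It follows that
$$|x-Ib_\nu|\le|v_G|+I(L|x|)\le K\delta^{\beta-1/q}h^\beta\quad\text{a.e. on }[s_0,s_0+\delta].$$

We now estimate $\int a_\nu\cdot Ib_\nu$. The support of $a_\nu$ has measure at most $\epsilon\delta$, so interactions between different cells total at most $K\epsilon^3\delta h^\beta$. In the interaction of each cell with itself, replace $\mathbf 1_E\Sigma$ and $\mathbf 1_EC$ by their values at $s_0$. The total error is at most
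$$Kh^\beta\int_{s_0}^{s_0+\delta}\big(|\mathbf 1_E\Sigma-\Sigma(s_0)|+|\mathbf 1_EC-C(s_0)|\big)ds=h^\beta o(\delta).$$
The resulting terms add up to $\varepsilon_0^2(\epsilon h)^{1+\beta}\sum_i\mathcal Q(\xi_i)$. Altogether,
$$\int a_\nu\cdot x\ge h^\beta\big[\delta(c_0\varepsilon_0^2\epsilon^{1+\beta}-K\epsilon^3)-o(\delta)\big],$$
with $o(\delta)$ independent of $N$.

Fix $\epsilon$, and then $\delta$, so that the bracket is positive. As $N\to\infty$, the remainders in (3.3) are $o(h^\beta)$, by $\nu_s\le2\mu_s$ and dominated convergence. Thus $J(\nu)<J(u^*)$ for large $N$, a contradiction. ∎

### 4.2. The converse

Write $\gamma^*$ for $\gamma^\mu$ when $\mu=\delta_{u^*}$, and put $U^*(s)=\{u:\gamma^*(s,u)=0\}$. Under (M), this is the set of maximizers of the usual Hamiltonian.

**(H4)** The space $U$ is compact, $f_y$ and $g_y$ are continuous in $(y,u)$, and $\varphi\in L^q$. The map $F$ extends to $t=s$, and for some $\alpha\in(\beta,1]$,
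$$|F(s,s,y,u)|\le\varphi_2(s),\qquad|F(t,s,y,u)-F(t',s,y,u)|\le\varphi_2(s)|t-t'|^\alpha$$
whenever $|y-y^*(s)|\le1$. Here $\varphi_2\in L^q$ is bounded in a neighborhood of almost every point.

**(H5)** For a.e. $s$ and every probability measure $m$ on $U^*(s)$,
$$|B(t,s,m)-B(t',s,m)|\le L(s)\,|b(s,m)|\,|t-t'|^\alpha.$$

Hypothesis (H4) implies (H3). Hypothesis (H5) says that the memory effect of a mixture of maximizers is controlled by its instantaneous effect. Given (H4), and after enlarging $L$, it holds in each of the following cases.

- $F=A(t,s)F_1(s,y,u)+F_2(t,s,y)$, where $A(s,s)=\mathrm{Id}$ and $A$ is uniformly $\alpha$-Hölder in $t$.
- $U^*(s)=\{u^*(s)\}$ for a.e. $s$.
- The other points $u_i$ of $U^*(s)$ are finite in number, and $|\sum_i\xi_ib(s,u_i)|\ge c\sum_i|\xi_i|$ for all real $\xi_i$, with a fixed $c>0$.

**Theorem 4.2.** *Let $(y^*,u^*)$ satisfy (1.1), and assume (H1), (H2), (H4) and (H5). The following are equivalent.*

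*(i) Conditions (M) and (S) hold for every $\mu\in\mathcal M$.*

*(ii) There are a positive $\Lambda\in L^1(0,T)$ and a convex Lipschitz $\Theta\in C^1[0,\infty)$, with $\Theta(0)=\Theta'(0)=0$, such that $u^*$ minimizes*
$$\int_0^T\big[g(s,y(s),u(s))+\Lambda(s)\Theta(|y(s)-y^*(s)|)\big]ds+\sum_j\big[h^j(y^*(t_j))+c_j\cdot(y(t_j)-y^*(t_j))\big]$$
*subject to (1.1), over all ordinary and relaxed controls. Every minimizer has state $y^*$ a.e.*

*(iii) The pair $(y^*,u^*)$ is optimal for some problem that satisfies (H1)–(H2) and has the same first-order data along it.*

*Proof.* Since $I\varphi$ is bounded, the cost in (ii) satisfies (H2). Thus (ii) implies (iii). Hypothesis (H3), the set $\mathcal M$, and conditions (M) and (S) depend only on the first-order data. So (iii) implies (i) by Theorem 4.1.

Assume (i). Replace each $h^j$ by its affine part at $y^*(t_j)$, so that $r_j=0$ in (3.3). Taking $\mu=\delta_{u^*}$ there gives, for every $\nu$,
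$$J(\nu)-J(u^*)\ge\int\gamma^*(s,\nu_s)\,ds-4\int\Psi|y^\nu-y^*|.\tag{4.1}$$
Since $U$ is compact, the relaxed controls form a convex, compact, metrizable subset of the dual of $L^1(0,T;C(U))$ with its weak\* topology [15].

*Step 1. A pointwise description of $\mathcal M$.* Let $\mathcal K(s)$ be the set of probability measures $m$ on $U^*(s)$ with $b(s,m)=0$. We claim that
$$\big(y^\mu=y^*\text{ a.e. and }J(\mu)\le J(u^*)\big)\iff\mu_s\in\mathcal K(s)\text{ a.e.}\iff\mu\in\mathcal M.\tag{4.2}$$

Assume the first statement. By (4.1), $\mu_s$ is carried by $U^*(s)$. With $G(t,s)=B(t,s,\mu_s)$ and $b_\mu(s)=b(s,\mu_s)$, we have $Ib_\mu+v_G=0$. By Lemma 2.2 and (2.2), $b_\mu=-Dv_G$ is bounded. Applying these results again, now with (H5), gives
$$\|b_\mu\|_{L^\infty(0,t)}\le K\sup_{t'\le t}I(L|b_\mu|)(t').$$
If $b_\mu=0$ on $[0,t_0]$ and $t=t_0+\delta$, the right side is at most $K\delta^{\beta-1/q}\|b_\mu\|_{L^\infty(0,t)}$. Finitely many steps of a fixed small length give $b_\mu=0$.

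If $\mu_s\in\mathcal K(s)$ a.e., then $B(\cdot,s,\mu_s)=0$ by (H5). So $y^\mu=y^*$ everywhere, and (3.3) gives $J(\mu)=J(u^*)$. The remaining implication is trivial, and (4.2) is proved.

In particular, $\mathcal M$ is convex and compact. The set $\mathcal K(s)$ is the nonempty zero set of the Carathéodory map $(s,m)\mapsto(b(s,m),\gamma^*(s,m))$. Castaing's representation theorem [4] therefore provides $m^1,m^2,\ldots\in\mathcal M$ whose values at $s$ are dense in $\mathcal K(s)$ for a.e. $s$.

*Step 2. A common exceptional set and the weight.* Fix $s$ with $\Psi(s)<\infty$. We show that
$$(\mu,x,u)\mapsto H^\mu_y(s,y^*(s)+x,u)\quad\text{is continuous on }\mathcal M\times\mathbb B\times U.\tag{4.3}$$
The map $(x,u)\mapsto\Psi(\cdot)f_y(\cdot,s,y^*(s)+x,u)$ is continuous into $L^1(s,T)$, so its range is compact. Let $\mu^k\to\mu$, and let $\psi/\Psi$ be a weak\* cluster point of $\psi^{\mu^k}/\Psi$ in $L^\infty$. Along a subsequence, the gradients of the Hamiltonians converge uniformly in $(x,u)$ for every such $s$, dominated by $\Psi$. Passing to the weak limit in (3.2) and using uniqueness gives $\psi=\psi^\mu$. This proves (4.3).

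Next, outside a single null set,
$$(a^\mu(s,\cdot),b(s,\cdot),m)\ \text{is sectorial for all }\mu\in\mathcal M\text{ and all }m\in\mathcal K(s).\tag{4.4}$$
To see this, take $\mu$ in a countable dense subset of $\mathcal M$, and replace it by $m^i$ on an interval with rational endpoints. By (4.2), these countably many controls belong to $\mathcal M$. They satisfy (S) outside a common null set. Shrinking the interval to $s$ and using (4.3) gives (4.4) for these $\mu$ and for $m=m^i_s$. The matrix in (2.9) is continuous in $(\mu,m)$, so (4.4) follows.

Define
$$\Upsilon^\mu(s,x)=\max_{m\in\mathcal K(s)}a^\mu(s,m)\cdot x=\sup_ia^\mu(s,m^i_s)\cdot x.$$
Let $\mathcal Z$ be the countable family of nondegenerate compact intervals in $(0,T)$, with rational endpoints, near which $\varphi_2$ is bounded.

By Lusin's theorem, choose disjoint compact sets $S_1,S_2,\ldots$ whose union $S$ has full measure. We require that $S$ avoid the exceptional sets above and be covered by the interiors of the intervals in $\mathcal Z$. We also require the following functions of $s$ to be continuous on each $S_i$:

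- $\Psi(s)$, and $b(s,\cdot),\gamma^*(s,\cdot)$ as elements of $C(U)$;
- the map (4.3), as an element of $C(\mathcal M\times\mathbb B\times U)$;
- $(\mu,x)\mapsto\Upsilon^\mu(s,x)$, as an element of $C(\mathcal M\times\mathbb B)$.

Choose numbers $z_i\ge1$ tending to infinity so slowly that $z=\sum_iz_i\mathbf 1_{S_i}$ satisfies $z\Psi\in L^1$ and $zL\in L^q$. Put
$$\Lambda=z\Psi+\mathsf M(zL)\in L^1(0,T),\qquad\mathcal N(\nu)=\int\Lambda\,|y^\nu-y^*|.$$
We shall prove that for each $\varepsilon>0$,
$$J(\nu)-J(u^*)\ge-\varepsilon\,\mathcal N(\nu)\quad\text{whenever }\mathcal N(\nu)\text{ is sufficiently small}.\tag{4.5}$$

*Step 3. A sequence violating (4.5).* Suppose that $N_k=\mathcal N(\nu^k)\to0$ and $J(\nu^k)-J(u^*)<-\varepsilon N_k$. Put $x_k=y^{\nu^k}-y^*$. By (4.1),
$$N_k>0,\qquad\int\gamma^*(s,\nu^k_s)\,ds\le4N_k.\tag{4.6}$$

Along a subsequence, $\nu^k$ converges to some $\nu$. By Proposition 3.1 and (4.2), $\nu\in\mathcal M$, so $B(\cdot,s,\nu_s)=0$. The functions $\int_0^t\kappa(t-s)B(t,s,\nu^k_s)\,ds$ thus tend to zero pointwise. They are equicontinuous by (H4) and Lemma 2.2. Hence $\|x_k\|_\infty\to0$ by (3.1).

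Put $G_k(t,s)=F(t,s,y^{\nu^k}(s),\nu^k_s)-F(t,s,y^*(s),u^*(s))$. This differs from $B(t,s,\nu^k_s)$ by at most $L(s)|x_k(s)|$. For large $k$, the functions $v_{G_k}$ are bounded in $C^\alpha$. They tend to zero pointwise, and hence uniformly. By (2.2), $Dv_{G_k}\to0$ uniformly. With $b_k(s)=G_k(s,s)+Dv_{G_k}(s)$, we obtain
$$x_k=Ib_k,\qquad|b_k|\le2\varphi_2+1,\qquad|b_k(s)-b(s,\nu^k_s)|\le\varepsilon_kL(s),\qquad\varepsilon_k\to0.\tag{4.7}$$
The $x_k$ are bounded in $C^\beta(Z)$ for each $Z\in\mathcal Z$. Indeed, the part of $b_k$ near $Z$ is uniformly bounded, and the rest contributes a uniformly Lipschitz function on $Z$.

*Step 4. Choice of the adjoint.* We let the adjoint depend on $k$. The function
$$(\mu,\mu')\mapsto\int a^\mu(s,\mu'_s)\cdot x_k(s)\,ds$$
is continuous on $\mathcal M\times\mathcal M$ and affine in $\mu'$. Its maximizers in $\mu'$ define a correspondence on the compact convex set $\mathcal M$ with closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [8], this correspondence has a fixed point $\mu^k$. By (4.2) and measurable selection,
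$$a^{\mu^k}(s,\mu^k_s)\cdot x_k(s)=\Upsilon^{\mu^k}(s,x_k(s))\quad\text{a.e.}$$

Pass to a subsequence with $\mu^k\to\hat\mu\in\mathcal M$, and apply (3.3) to $\mu^k$ and $\nu^k$. By (M), $\gamma^{\mu^k}\ge0$. The remainder $r$, and the error made in replacing $a^{\mu^k},\Upsilon^{\mu^k}$ by $a^{\hat\mu},\Upsilon^{\hat\mu}$, are bounded by $K\Psi|x_k|$. By Step 2, they are $o(1)|x_k|$ uniformly on each $S_i$. Since $\int z\Psi|x_k|\le N_k$ and $z_i\to\infty$, their integrals are $o(N_k)$. Therefore
$$\liminf_{k\to\infty}\frac1{N_k}\int\big[a^{\hat\mu}(s,\nu^k_s)\cdot x_k(s)-\Upsilon^{\hat\mu}(s,x_k(s))\big]ds\ge\varepsilon.\tag{4.8}$$

*Step 5. Limit measures.* Give $S$ the topology of the disjoint union of the $S_i$. Let $\rho_k$ be the image of $N_k^{-1}|x_k(s)|\,\nu^k_s(du)\,ds$ under
$$(s,u)\mapsto\big(s,\,u,\,x_k(s)/|x_k(s)|\big)\in S\times U\times\mathbb S.$$
For $Z\in\mathcal Z$ and $l\ge1$, let $W_k^{Z,l}$ be the function of Lemma 2.3 for $x_k$ and $R=2^l$. Put
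$$\mathfrak m_k^{Z,l}=N_k^{-1}\mathbf 1_Z(s)\,W_k^{Z,l}(s)\,\nu^k_s(du)\,ds.$$
The definition of $\Lambda$ and (2.4) give
$$\int z\Psi\,d\rho_k\le1,\qquad\int zL\,d\mathfrak m_k^{Z,l}\le K_Z2^l.\tag{4.9}$$

Along a diagonal subsequence, these measures converge weakly over each $S_i$, to limits $\rho$ and $\mathfrak m^{Z,l}$. By (4.9), the integrals of all bounded continuous functions converge. For $\rho_k$, the same holds for continuous functions bounded by a multiple of $\Psi$. Hence (4.8) gives
$$\int\big[a^{\hat\mu}(s,u)\cdot e-\Upsilon^{\hat\mu}(s,e)\big]\,d\rho\ge\varepsilon.\tag{4.10}$$

Choose a finite measure $\sigma$ on $S$ with respect to which the time marginals of all these limits are absolutely continuous. Disintegrate them as $\rho_s\,\sigma(ds)$ and $\mathfrak m^{Z,l}_s\,\sigma(ds)$. The measure $\sigma$ may be singular, which is why (4.4) was arranged at every point of $S$. We verify the hypotheses of Lemma 2.5 for $\sigma$-a.e. $s\in\operatorname{int}Z$.

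The measures $\mathfrak m_s^{Z,l}$ increase with $l$ and lie above the $U$-marginal of $\rho_s$, since these inequalities survive the limit. By (4.6),
$$\int\gamma^*\,d\mathfrak m_k^{Z,l}\le4\|x_k\|_\infty\to0.$$
So all these measures are carried by $U^*(s)$.

By (4.7) and (4.9), replacing $b_k$ by $b(s,\nu^k_s)$ in Lemmas 2.3 and 2.4 causes errors $o(N_k)$. Also $\|x_k\|_1\le N_k$. Thus (2.5) yields
$$\Big|\int\omega(s)b(s,u)\,d\mathfrak m^{Z,l}\Big|\le K_Z\,l\,2^{-\beta l}\qquad\big(\omega\in C_c^\infty(\operatorname{int}Z),\ |\omega|\le1\big).$$
Taking the supremum over $\omega$ in each component and summing over $l$ gives
$$\sum_l\int_{\operatorname{int}Z}|b(s,\mathfrak m^{Z,l}_s)|\,\sigma(ds)<\infty.$$
This proves (A).

Dividing the relations of Lemma 2.4 by $N_k$ and letting $k\to\infty$ gives (B) and (C) integrated against $\omega^2\sigma$, for all $0\le\omega\in C_c^\infty(\operatorname{int}Z)$. They therefore hold $\sigma$-a.e. for a countable dense set of $(\zeta,\xi,A,\Phi)$, and then for all of them by continuity.

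By (4.4), Lemma 2.5 applies on the compact set $U^*(s)$. It shows that the $\rho_s$-integral of the bracket in (4.10) is nonpositive for $\sigma$-a.e. $s$. This contradicts (4.10) and proves (4.5).

*Step 6. The penalty.* Normalize $\Lambda$ so that $\int\Lambda=1$. By (4.1) and (4.5), there is a bounded, continuous, strictly increasing function $\varpi$ on $[0,\infty)$, with $\varpi(0)=0$, such that
$$J(\nu)-J(u^*)\ge-\varpi(\mathcal N(\nu))\,\mathcal N(\nu)\quad\text{for every }\nu.$$
Put $\Theta(r)=\int_0^{2r}\varpi$. This function has the required properties, and $\Theta(r)>r\varpi(r)$ for $r>0$. By Jensen's inequality,
$$J(\nu)+\int\Lambda\,\Theta(|y^\nu-y^*|)\ge J(\nu)+\Theta(\mathcal N(\nu))\ge J(u^*).$$
The last inequality is strict unless $y^\nu=y^*$ a.e. This proves (ii). ∎

### 4.3. Special cases and examples

Riemann–Liouville and Caputo equations of order $\beta$ correspond to $F=F(s,y,u)$, with $\eta$ a multiple of $t^{\beta-1}$ or a constant. Then (H5) is automatic. Theorem 4.2 thus applies to every pair when $U$ is compact, $F$ and $F_y$ are bounded, $F,F_y,g_y$ are continuous in $(y,u)$, and (H2) holds.

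Suppose further that $U$ lies in a Euclidean space, $F$ and $g$ are affine in $u$, and $u^*(s)$ is an interior point. Taking $\mu_s$ uniform on a small ball about $u^*(s)$ turns (S) into
$$\operatorname{Re}\big(e^{i\theta}\bar\zeta\cdot F_u^\top H_{yu}\,\zeta\big)\le0\quad\text{for all complex }\zeta,$$
where $H$ is the usual Hamiltonian. Formally setting $\beta=1$ gives the symmetry of $F_u^\top H_{yu}$, which is Goh's condition.

In the following examples, $\eta$, $h^j$, $u^*$ and $y^*$ are zero, and (H1), (H2), (H4) hold. The usual Hamiltonian vanishes identically at $y=0$, so $u^*$ satisfies the principle of [11].

**Example 4.3 (the sector condition adds information).** Let $U$ be the closed unit disc in $\mathbb R^2$, and take
$$F=u,\qquad g=y\cdot\begin{pmatrix}c&-1\\1&c\end{pmatrix}u.$$
The set $\mathcal M$ consists of the relaxed controls with mean zero. All have $\psi^\mu=0$, so (M) holds. Condition (S) holds for all $\mu\in\mathcal M$ exactly when $c\ge\tan(\pi\beta/2)$. Thus $u^*$ is not optimal for smaller $c$.

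**Example 4.4 (the additional adjoints add information).** Let $T=2$, $U=[-1,1]$, $F=\mathbf 1_{\{s<1\}}u$ and $g=\mathbf 1_{\{s>1\}}yu$. At each instant either $a^\mu$ or $b$ vanishes, so (S) holds. The control $\mathbf 1_{(1,2]}$ belongs to $\mathcal M$ and has adjoint $-\mathbf 1_{(1,2]}$. For $s<1$, its Hamiltonian is a nonzero multiple of $u$, so (M) fails.

**Example 4.5 ((H5) cannot be omitted).** Let $U=[-1,1]$, $F=(t-s)u$ and $g=yu$, so that $y=\beta I(\int_0^\cdot u)$. Every $\mu\in\mathcal M$ has mean zero and $\psi^\mu=0$. Also $b=0$. Thus (i) holds.

Take $0\ne\chi\in C_c^\infty(0,T)$ with $|\chi|\le1/2$, and let $u=\lambda^{-1}(\chi\sin\lambda t)'$ for large $\lambda$. By (2.3),
$$y=\beta\lambda^{-1-\beta}\big[\chi\sin(\lambda t-\theta)+o(1)\big],\qquad J(u)=-\tfrac\beta2\lambda^{-1-\beta}\Big[\sin\theta\int\chi^2+o(1)\Big].$$
Every penalty allowed in (ii) is $o(\lambda^{-1-\beta})$ along this family, so (ii) fails.

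## 5. Concluding Remarks

- Theorem 4.2 needs more hypotheses than Theorem 4.1. Example 4.5 shows that further obstructions to optimality can occur when the effect of the control vanishes on the diagonal. We have not classified them.

- The weight $\Lambda$ is only asserted to be integrable. Completeness is therefore relative to the class (H1)–(H2), in which Theorem 4.1 is proved. It is not claimed for the smaller class of running costs with bounded, uniformly continuous derivatives.

- Additional smoothness does give additional conditions. Take $U=\{0,1\}$, $y=Iu$, $g=-yu$, $h^j=0$ and $u^*=0$. Then $\mathcal M=\{\delta_0\}$ and (i) holds, so a $C^1$ penalty makes $u^*$ optimal. No penalty $K\int y^2$ does: the control $\mathbf 1_{[0,\delta]}$ has cost $-\delta^{1+\beta}/\Gamma(2+\beta)$, while $\int y^2=o(\delta^{1+\beta})$.

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

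[2] F. Angrisani and F. Rampazzo, *Goh and Legendre–Clebsch conditions for nonsmooth control systems*, arXiv:2308.06867.

[3] E. R. Avakov and G. G. Magaril-Il'yaev, *Generalized maximum principle in optimal control*, arXiv:1806.10418.

[4] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[5] R. J. DiPerna and A. J. Majda, *Oscillations and concentrations in weak solutions of the incompressible fluid equations*, Comm. Math. Phys., 108 (1987), 667–689.

[6] J. J. Gasimov, J. A. Asadzade, and N. I. Mahmudov, *Pontryagin maximum principle for fractional delay differential equations and controlled weakly singular Volterra delay integral equations*, arXiv:2309.14007.

[7] J. J. Gasimov and N. I. Mahmudov, *Second-order maximum principle controlled weakly singular Volterra integral equations*, arXiv:2401.15740.

[8] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc., 3 (1952), 170–174.

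[9] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), 716–731.

[10] Y. Hamaguchi, *Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach*, arXiv:2503.07514.

[11] P. Lin and J. Yong, *Controlled singular Volterra integral equations and Pontryagin maximum principle*, SIAM J. Control Optim., 58 (2020), 136–164; arXiv:1712.05911.

[12] J. Moon, *Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels*, arXiv:2203.05165.

[13] S. G. Samko, A. A. Kilbas, and O. I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, 1993.

[14] L. Tartar, *H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), 193–230.

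[15] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[16] Y. Wei, J. Wang, T. Liu, and Y. Wang, *Sufficient and necessary conditions for stabilizing singular fractional order systems with partially measurable state*, arXiv:1901.09211.

[17] Sh. Sh. Yusubov and E. N. Mahmudov, *Optimality conditions of singular controls for systems with Caputo fractional derivatives*, J. Ind. Manag. Optim., 19 (2023), 246–264.

[18] Sh. Sh. Yusubov and E. N. Mahmudov, *Necessary optimality conditions for quasi-singular controls for systems with Caputo fractional derivatives*, Arch. Control Sci., 33 (2023), 463–496.
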